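# Event Likelihoods from Moment-Guided Probability Flows Are Uniformly Consistent If and Only If the Guidance Is Concave

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be guided toward a rare event, and the probability of the event can then be estimated from the ratio of the unguided and guided probability flow likelihoods. This estimator is unbiased, and its observed miscalibration has been attributed to numerical error. We determine when it can be trusted with exact scores and exact integration. We consider guidance given by a fixed smooth positive function $H$ of the posterior means of bounded features, a class that includes Gaussian moment matching with a variance floor. The estimator is consistent uniformly over all data distributions and dimensions if and only if $H$ is concave. For every non-concave $H$, however weak, there are data distributions on which the guided statistic has asymptotically the correct law while the estimated probabilities are too small by a fixed factor. These examples are high dimensional, and we give no effective bound on their dimension. Stochastic samplers with path weights are uniformly consistent for every $H$.

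## 1 Introduction

A surrogate model for extreme events should say both what an event looks like and how often it occurs. Diffusion models appear to offer both answers without retraining. A guidance term steers the sampler into the tail of the distribution, and the probability flow ODE assigns each sample a likelihood under the original and the guided model. The ratio of these likelihoods is an importance weight.

Finzi et al. (2023) proposed this procedure for chaotic dynamical systems, with guidance built from the posterior mean and covariance. Their guided samples matched the statistics of true extreme events, but their event probabilities were miscalibrated. They suspected numerical errors in the Jacobian log-determinants, since importance sampling should correct any proposal that covers the event. The same ratio is now used with climate emulators (Manshausen et al., 2026).

This leaves two questions. First, *if all numerical error is removed, for which guidance does the likelihood ratio give reliable probabilities?* Second, *do correct samples and well-behaved weights certify the answer?* We study both for exact scores and for guidance of the form $\nabla\log H(m_t)$. Here $m_t$ is the posterior mean of a bounded feature vector, and $H$ is a fixed smooth positive function.

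The answer to the first question is concavity. If $H$ is concave, the weights are bounded independently of the data distribution and its dimension. If $H$ is not concave, no sample size works for all distributions. This restriction is specific to the deterministic sampler. With any fixed amount of sampler noise, path weights are uniformly consistent for every $H$.

The answer to the second question is no. Consider a two-valued statistic whose rare value has probability $1/30$. We construct high-dimensional data on which moment-matching guidance places almost every sample in the event and gives almost every sample nearly the same weight. The reported probability is about $1/215$, which is the Gaussian approximation that the weights were meant to correct.

## 2 Related Work

**Guidance from posterior moments.** Chung et al. (2023) guide with the posterior mean. Finzi et al. (2023) and Boys et al. (2023) also use the posterior covariance. Guided samplers are known to be biased (Chidambaram et al., 2024; Dandapanthula & Boffi, 2026). We ask whether exact reweighting removes that bias at a bounded cost. Moitra et al. (2026a,b) sample exponential tilts and their mixtures from exact scores, which corresponds here to linear $H$.

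**Weights for guided samplers.** Our weight formula is an instance of the escorted Feynman–Kac identity (Vaikuntanathan & Jarzynski, 2008). Skreta et al. (2025) derive such weights for diffusion models, including cases where the Laplacian cancels. Jiang & Ma (2026) compute the density of the classifier-free guided ODE along its characteristics. The sufficiency of concavity follows the subsolution principle of Dupuis & Wang (2007). Our main contribution is its necessity.

**Deterministic and stochastic samplers.** Path weights underlie sequential Monte Carlo methods for conditioning and rare events (Wu et al., 2023; Subedi et al., 2026). A small mean-square change of the score controls the law of the SDE but need not control that of the ODE (Lu et al., 2022; Li et al., 2024). Those results allow a general perturbation of the score. Here the score is exact, the guidance rule is prescribed, and only the data distribution is chosen. The link between importance sampling and relative entropy is developed by Chatterjee & Diaconis (2018).

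**Ingredients of the construction.** We combine several classical ideas:

- dragging a vector by many nearby projections (Aharonov & Vardi, 1980);
- triangular limits of transport maps (Carlier et al., 2010);
- Hamiltonian Monte Carlo (Duane et al., 1987);
- local asymptotic normality (Le Cam, 1960).

## 3 Guided Probability Flows

**Background.** Let $X\sim p$ be an arbitrary random vector in $\mathbb R^d$. We use the noise variance as time, so $x_t=X+\sqrt t\,Z$ with $Z$ standard Gaussian, and $p_t$ is the density of $x_t$. Let $K\subset\mathbb R^k$ be compact and convex, and let $f:\mathbb R^d\to K$ be measurable. Write
$$m_t(x)=\mathbb E[f(X)\mid x_t=x].$$
When $f$ consists of the first two powers of a linear statistic, Tweedie's formulas give $m_t$ from the score and its Jacobian.

**Guidance rules.** A *rule* is a smooth positive function $H$ on a neighborhood of $K$. The guided flow starts from $\tilde x_T\sim p_T$ and follows
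$$\frac{d\tilde x_t}{dt}=-\tfrac12\nabla\big(\log p_t+\log H(m_t)\big)(\tilde x_t)\tag{1}$$
down to a time $t_0>0$. We write $q_t$ for its density, and call $(d,p,f,t_0,T)$ a *model*.

For example, let $S$ be a bounded block of coordinates of $X$, with posterior mean $\hat s$ and covariance $\hat\Sigma$. Guidance by a smooth reward $r$ is the rule $H=e^{r(\hat s)}$ with $f=S$. For an event $\{C(S)>y_*\}$ with smooth $C$, moment matching uses $f=(S,SS^\top)$ and
$$H=\Phi\!\left(\frac{C(\hat s)-y_*}{\sqrt{\nabla C(\hat s)^\top\hat\Sigma\,\nabla C(\hat s)+v_{\min}}}\right).\tag{2}$$
This is the rule of Finzi et al. (2023), with an arbitrarily small variance floor $v_{\min}>0$ added.

**Event likelihoods.** The two probability flow likelihoods give the weight $w=p_{t_0}(\tilde x_{t_0})/q_{t_0}(\tilde x_{t_0})$. From $M$ independent runs we form
$$\hat p_M(E)=\frac1M\sum_{i=1}^M w^{(i)}\,\mathbf 1\big[\tilde x^{(i)}_{t_0}\in E\big].$$
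The flow is a diffeomorphism (Appendix A), so $q_{t_0}$ is positive everywhere and $\hat p_M(E)$ is unbiased for $p_{t_0}(E)$.

We call the estimator *uniformly consistent* if for every $\epsilon>0$ there is an $M$ such that
$$\mathbb P\big(|\hat p_M(E)-p_{t_0}(E)|>\epsilon\big)\le\epsilon$$
for all models and all Borel sets $E$. The sample size may depend on $H$ and $\epsilon$ in any way.

## 4 Likelihood Ratios along the Guided Flow

### 4.1 Weights without Log-Determinants

**Proposition 1.** *For every rule and model, $W_t=(p_tH(m_t)/q_t)(\tilde x_t)$ satisfies*
$$W_t=H(m_T(\tilde x_T))\exp\int_t^T R_u(\tilde x_u)\,du,\qquad R_u=\frac{1}{2H(m_u)}\sum_{a,b}\partial_{ab}H(m_u)\,\nabla m_u^a\cdot\nabla m_u^b.\tag{3}$$
*In particular $w=W_{t_0}/H(m_{t_0}(\tilde x_{t_0}))$.*

**Proof:** See Appendix A.

The formula needs only the gradients of the guiding moments. It involves no divergence and no second flow. For rule (2) with scalar $C(S)=S$ and posterior variance $\hat v$, the identity $\partial_{\hat v}H=\frac12\partial_{\hat s}^2H$ gives
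$$R=\frac{\partial_{\hat s}^3H}{2H}\,\nabla\hat s\cdot\nabla\hat v+\frac{\partial_{\hat s}^4H}{8H}\,|\nabla\hat v|^2 .$$
With exact scores, the cancellation between two large log-likelihoods can therefore be avoided.

### 4.2 Concave Rules for Inequality Constraints

If $H$ is concave then $R\le0$, and along every trajectory
$$w\le \frac{H(m_T(\tilde x_T))}{H(m_{t_0}(\tilde x_{t_0}))}.\tag{4}$$
For a bounded scalar statistic, a concave substitute for (2) is
$$H=1-\frac{\varrho(y_*-\hat s)^2}{\hat v+(y_*-\hat s)^2+v_{\min}},$$
where $\varrho$ is a smooth convex approximation of $\max(u,0)$ with $0\le\varrho(u)\le\max(u,0)$. The denominator is affine in the posterior means of $S$ and $S^2$, which makes $H$ concave.

On the event $E=\{\hat s\ge y_*\}$ at time $t_0$ we have $H=1$. Since $m_T\to\mathbb Ef$ in probability as $T\to\infty$, (4) gives
$$\mathbb E[w^2\mathbf 1_E]\le H(\mathbb Ef)\,p_{t_0}(E)+o(1).$$
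Up to the smoothing, $H(\mathbb Ef)$ is Cantelli's bound on the tail probability. The second moment improves on direct sampling by this factor, for every data distribution.

## 5 Results

### 5.1 Uniform Consistency

**Theorem 1.** *For a rule $H$ on $K$, the following are equivalent.*

1. *$H$ is concave on $K$.*
2. *$w\le\max_KH/\min_KH$ in every model.*
3. *$\mathrm{KL}(p_{t_0}\|q_{t_0})$ is bounded over all models.*
4. *The estimator $\hat p_M$ is uniformly consistent.*

*If $H$ is not concave, 2–4 already fail for models in which $f(X)$ is a block of coordinates of $X$ taking two values.*

**Proof:** See Appendix D.

There is no threshold of guidance strength. For instance, $H(m)=e^{\lambda m}$ on $[-1,1]$ fails for every $\lambda\ne0$.

### 5.2 Correct Samples with Incorrect Likelihoods

Let $\nu$ be a law on a compact set $\mathcal S\subset\mathbb R^l$, and let $\varphi:\mathcal S\to K$ be continuous. Put
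$$\bar m=\int\varphi\,d\nu,\qquad \bar H=H(\bar m),\qquad \mathcal Z=\int H(\varphi)\,d\nu .$$
Guidance aims to produce a statistic $S'$ with law $H(\varphi)\,d\nu/\mathcal Z$. A perfect sampler would give it the weight $\mathcal Z/H(\varphi(S'))$.

**Theorem 2.** *Suppose $\mathcal Z\ge\bar H$. There are distributions $p^{(i)}$ on $\mathbb R^{d_i}$, whose first $l$ coordinates $S$ have law exactly $\nu$, and times $0<t^{(i)}<T^{(i)}$ with the following property. Take $f(X)=\varphi(S)$, any $t_0\le t^{(i)}$ and any $T\ge T^{(i)}$. If $\tilde S$ denotes the first $l$ coordinates of $\tilde x_{t_0}$, then as $i\to\infty$,*
$$(\tilde S,\;w)\ \to_d\ \Big(S',\ \frac{\bar H}{\mathcal Z}\cdot\frac{\mathcal Z}{H(\varphi(S'))}\Big).$$

**Proof:** See Appendices B–D.

For any fixed number of runs, the sampled statistics and normalized weights become indistinguishable from those of a perfect sampler. Only the overall constant is wrong. For convex $H$ this constant is the worst possible as $T\to\infty$, because (3) gives $W_{t_0}\ge H(m_T)$.

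As an example, let $S\in\{0,1\}$ with $\mathbb P(S=1)=\pi$, and use rule (2) with $C(S)=S$, $y_*=1/2$ and a small floor. Then $\mathcal Z\approx\pi$, and nearly all samples lie in the event. Nearly all weights are close to
$$\bar H\approx\Phi\big(-(1/2-\pi)/\sqrt{\pi(1-\pi)}\big).$$
This is about $1/215$ for $\pi=1/30$, and less than $10^{-55}$ for $\pi=10^{-3}$. Averaging the log-weights, the other likelihood-based estimator of Finzi et al. (2023), returns the same value.

### 5.3 Stochastic Samplers

**Proposition 2.** *Fix $\eta>0$ and replace (1) by the reverse-time SDE*
$$d\tilde x_t=-\tfrac{1+\eta}{2}\nabla\big(\log p_t+\log H(m_t)\big)\,dt+\sqrt\eta\,d\bar B_t .$$
*Let $\mathbf Q$ be its path law and $\mathbf P$ the path law without guidance. For every rule and model,*
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le\frac{(1+\eta)^2}{8\eta}\,\max_K|\nabla\log H|^2\,\operatorname{diam}(K)^2 .$$
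*The estimator with weights $d\mathbf P/d\mathbf Q$ is uniformly consistent.*

**Proof:** This is a standard application of Girsanov's theorem. See Appendix D.

### 5.4 Origin of the Failure

Call $\int\|\nabla m_t\|^2dt$ the *energy* of a trajectory. By (3), $W_t$ changes only where energy is spent. Along the unguided reverse SDE, energy is the quadratic variation of $m_t$, so the posterior mean cannot move without it.

An ODE trajectory has no such constraint. We build data for which the guided flow imitates Hamiltonian dynamics, rearranging trajectories at almost no energy. Information about $S$ is released only where a small marked set of trajectories currently lies. The marked set is then mixed back into the rest of the distribution, and the step is repeated. In the end $S$ is determined almost everywhere, but the whole correction from $\bar H$ to $\mathcal Z$ sits on trajectories that are almost never sampled.

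## 6 Conclusion

For fixed smooth positive rules of bounded posterior moments, concavity decides whether probability flow likelihood ratios estimate event probabilities uniformly over data distributions. More accurate log-determinants cannot replace this condition, and neither can checks on the sampled statistic or the effective sample size. A user who wants a distribution-free guarantee can choose a concave rule, or add sampler noise and use path weights. Appendix E discusses the limits of these conclusions.

## A The Weight Identity

From here on, $C$ denotes constants that depend only on the rule and the range of the features. The norm $\|\cdot\|$ is the Frobenius norm, and $\operatorname{Var}(m_t)=\mathbb E|m_t(x_t)-\mathbb Ef|^2$ is taken under the unguided law.

**Existence of the flow.** Jensen's inequality gives, for $t\in[t_0,T]$,
$$\mathbb E\big[|X-x|^2\mid x_t=x\big]\le 4t\log\mathbb E\big[e^{|X-x|^2/4t}\mid x_t=x\big]\le-4t\log\!\int e^{-|x-x'|^2/2t}p(dx')=O(1+|x|^2).$$
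We have $\nabla\log p_t=\mathbb E[X-x\mid x]/t$ and $\nabla m_t=\operatorname{Cov}(f,X\mid x)/t$. The field in (1) is therefore smooth with linear growth, and it generates diffeomorphisms of $\mathbb R^d$.

**Proof of Proposition 1.** Both $p_t$ and $p_tm_t$ solve $\partial_t=\frac12\Delta$. Hence $\partial_tm=\frac12\Delta m+\nabla\log p\cdot\nabla m$. For $\mu_t=p_tH(m_t)$, the chain rule yields
$$\partial_t\mu_t=\tfrac12\Delta\mu_t-R_t\mu_t .\tag{5}$$
The velocity in (1) is $b=-\frac12\nabla\log\mu_t$, so (5) reads $\partial_t\mu+\nabla\cdot(\mu b)=-R\mu$. Also $\partial_tq+\nabla\cdot(qb)=0$. Along the flow, $W=\mu/q$ thus satisfies $\dot W=-RW$. Since $q_T=p_T$, this gives (3). ∎

Apply the computation behind (5) to $|m|^2$ in place of $H$, and integrate against cutoffs increasing to one. For $s<t$ this gives
$$\int_s^t\mathbb E\|\nabla m_u(x_u)\|^2du=\operatorname{Var}(m_s)-\operatorname{Var}(m_t).\tag{6}$$
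Since $|R|\le C\|\nabla m\|^2$ and $q_uW_u=\mu_u\le Cp_u$, we obtain
$$\mathbb E|W_s-W_t|\le\int_s^t\!\!\int|R_u|\,\mu_u\,dx\,du\le C\big(\operatorname{Var}(m_s)-\operatorname{Var}(m_t)\big).\tag{7}$$

## B Guidance along Gaussian Sweeps

We first produce the failure in an idealized system. Appendix C realizes this system by diffusion models. We write $\gamma$ for the standard Gaussian measure in any dimension. A smooth function is *tame* if it is bounded and its derivatives of each order are bounded.

### B.1 Sweeps

For a unit vector $u\in\mathbb R^r$ and $\rho\in[0,1]$, define the Mehler operator
$$U^u_\rho g(\zeta)=\mathbb E\,g\Big(\zeta+\big((\rho-1)\,u\cdot\zeta+\sqrt{1-\rho^2}\,Z\big)u\Big).$$
Thus $U^u_0$ averages along $u$, $U^u_1$ is the identity, and $\partial_uU^u_\rho g=\rho\,U^u_\rho\partial_ug$.

For tame $g:\mathbb R^r\to K$, the *stage* $(g,u)$ moves a point by
$$\frac{d\zeta}{d\rho}=\big[(\nabla\log H)(U^u_\rho g)\cdot U^u_\rho\partial_ug\big](\zeta)\;u,\qquad 0\le\rho\le1.\tag{8}$$
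Its energy is $\int_0^12\rho\,|U^u_\rho\partial_ug(\zeta)|^2d\rho$.

By Grönwall's inequality, the endpoint and energy depend continuously on $u$, on the starting point and on the starting value of $\rho$. They are also continuous under $C^1_{\rm loc}$ convergence of $g$ with uniform bounds on its first two derivatives.

A *sweep* consists of a tame $h:\mathbb R^r\to K$ and unit vectors $u_1,\dots,u_n$. Set $g_n=h$ and $g_{j-1}=U_0^{u_j}g_j$. Starting from a point with law $\gamma$, run the stages $(g_1,u_1),\dots,(g_n,u_n)$. Let $\zeta^{\rm out}$ be the endpoint and $A$ the total energy. The sweep is *complete* if $g_0$ is constant.

We allow orthogonal changes of coordinates between stages, applied to both the point and the function. Rewriting everything in the final coordinates gives an ordinary sweep.

**Proposition 3.** *Suppose $\mathcal Z\ge\bar H$. There is a sequence of complete sweeps, and of couplings of $\zeta\sim\gamma$ with $S\sim\nu$ satisfying $\mathbb E[\varphi(S)\mid\zeta]=h(\zeta)$, along which*
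$$\mathbb E|\varphi(S)-h(\zeta)|^2\to0,\qquad A\to0\ \text{in probability},\qquad h(\zeta^{\rm out})\to_d\varphi(S').$$

### B.2 Hamiltonian Motion at Vanishing Energy

A *program* starts with a constant function and a point with law $\gamma$. It then makes finitely many moves of two kinds.

- **Reveal.** The current function is $U_0^{e}g$, for a coordinate direction $e$ and a tame $K$-valued $g$. Run the stage $(g,e)$ and make $g$ the current function.
- **Shuffle.** The current function $g$ depends only on a block $V$ of coordinates. Take a disjoint block $P$ of the same size and, for a time $\tau$, run
$$\dot V=P,\qquad\dot P=-V+\nabla_V\log H(g(V)).\tag{9}$$
The function is unchanged and no energy is charged.

**Lemma 1.** *For every program with final function $h$, there are complete sweeps with the same $h$ whose energy and endpoint converge jointly in law to those of the program.*

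*Proof.* Replace each shuffle by $J$ small steps of angle $\vartheta=\tau/J$, and define the functions backward from $h$.

Suppose the function after a small step is $g^+(V)$. The step sweeps the function $g^+(V\cos\vartheta+P\sin\vartheta)$ along the coordinate directions of $P$. It then changes coordinates to
$$(V\cos\vartheta+P\sin\vartheta,\ P\cos\vartheta-V\sin\vartheta).$$
The function before the step is $\mathbb E\,g^+(V\cos\vartheta+Z\sin\vartheta)$. This is $g^+$ with $U_{\cos\vartheta}$ applied in each coordinate of $V$.

Coordinate Mehler operators commute with each other, including the averages used in reveals. They preserve derivative bounds and create no dependence on new coordinates. So each function between steps is the corresponding program function, smoothed by coordinate Mehler operators. The parameters of these operators tend to one, since $\cos^J(\tau/J)\to1$. Hence the sweep is complete, and its functions converge in $C^1_{\rm loc}$, uniformly over the steps.

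Within a small step, the derivative in a coordinate $P_b$ is $\sin\vartheta$ times a Gaussian average of $\partial_bg^+$. The step therefore has energy $O(\vartheta^2)$. By (8), before the change of coordinates it adds to $P$ the vector
$$\vartheta\,\nabla_V\log H(g^+(V))+O\big(\vartheta^2(1+|V|+|P|)\big).$$
The small steps thus form a consistent one-step scheme for the Lipschitz system (9). They converge to its flow for every starting point, with total energy $O(1/J)$. The reveals converge by the continuity noted after (8). ∎

**Lemma 2.** *Let $g:\mathbb R^r\to K$ be tame, let $\pi\propto H(g)\gamma$ be a probability measure, and let $B\subset\mathbb R^r$ be open. Apply $L$ shuffles with fresh momentum blocks and a sufficiently small common $\tau$. The resulting homeomorphism preserves $\pi\otimes\gamma$. If $B'$ is the image of $B\times\mathbb R^{rL}$, then*
$$\gamma\{P\in\mathbb R^{rL}:(V,P)\in B'\}\ \to\ \pi(B)\quad\text{in }L^2(\pi)\text{ as }L\to\infty.$$

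*Proof.* The flow (9) is Hamiltonian, preserves $\pi\otimes\gamma$, and is reversed by $P\mapsto-P$. Hence $Q\psi(V)=\mathbb E_P\,\psi(V_\tau)$ is a self-adjoint contraction of $L^2(\pi)$. By reversibility, the function in the statement is $Q^L\mathbf 1_B$.

Uniformly in the starting point, $\partial V_\tau/\partial P=\tau(I+O(\tau^2))$. For small $\tau$, the map $P\mapsto V_\tau$ is thus a diffeomorphism, and $Q$ has a positive kernel.

If $Q\psi=\pm\psi$, then $\mathbb E(\psi(V_\tau)\mp\psi(V))^2=0$. Positivity of the kernel forces $\psi$ to be constant. The spectral theorem now gives $Q^L\mathbf 1_B\to\pi(B)$. ∎

### B.3 Proof of Proposition 3

By Lemma 1 it suffices to construct programs. Fix $\delta\in(0,1)$ and a much smaller $\epsilon>0$.

Write $\nu$ as the image of $\mathcal N(0,1)$ under a measurable map $\Xi$. For independent standard Gaussians $z,z'$, put
$$S(z)=\Xi\big(\rho z+\sqrt{1-\rho^2}\,z'\big),\qquad \bar\varphi(z)=\mathbb E[\varphi(S(z))\mid z].$$
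For $\rho<1$, the function $\bar\varphi$ is tame and $K$-valued, with mean $\bar m$. Choose $\rho$ so that $\mathbb E|\varphi(S(z))-\bar\varphi(z)|^2\le\epsilon^2$. The hypothesis $\mathcal Z\geq\bar H$ gives
$$\mathbb E H(\bar\varphi(z))\ge\bar H-C\epsilon.\tag{10}$$

**The invariant.** After round $j$ the program has used $r_j$ coordinates, among them $z_1,\dots,z_j$. Its current function is
$$g_j=\beta_j\bar m+\sum_{i\le j}\alpha_i\,\bar\varphi(z_i),\qquad \beta_j=1-\sum_{i\le j}\alpha_i\ge0 .$$
Each $\alpha_i\ge0$ is tame and depends only on coordinates introduced before $z_i$. There is also an open *marked set* $B_j\subset\mathbb R^{r_j}$ with three properties:

- The point lies in $B_j$ with probability $\delta$.
- Outside $B_j$, its law has density $H(g_j)/\bar H$ with respect to $\gamma$.
- Trajectories outside $B_j$ have spent no energy.

Initially $r_0=1$, $g_0=\bar m$, and $B_0$ is an open half-line of measure $\delta$.

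Let $\mathcal Z_j=\int H(g_j)\,d\gamma$ and $\pi_j=H(g_j)\gamma/\mathcal Z_j$. The first two properties give
$$\pi_j(B_j)=1-(1-\delta)\bar H/\mathcal Z_j.\tag{11}$$

**One round.** Apply Lemma 2 to $g_j$ and $B_j$, obtaining $B'$. The shuffles preserve $H(g_j)\gamma$, so the three properties hold for $B'$.

Choose $\chi\in C_c^\infty(B')$ with $0\le\chi\le1$ and $\gamma(B'\cap\{\chi\ne1\})\le\epsilon2^{-j-1}$. Set $\alpha_{j+1}=\beta_j\chi$, and reveal a fresh coordinate $z_{j+1}$. This is a valid move because averaging $g_{j+1}$ over $z_{j+1}$ gives $g_j$.

Outside $B'$, the function $g_{j+1}$ equals $g_j$ and is constant along the new coordinate. Points there neither move nor spend energy. The invariant therefore holds with $B_{j+1}=B'\times\mathbb R$.

**The marked set keeps its mass.** Outside a set of $\gamma$-measure $\epsilon$, all the $\alpha_i$ take values in $\{0,1\}$. There,
$$H(g_j)=\beta_j\bar H+\sum_{i\le j}\alpha_iH(\bar\varphi(z_i)).$$
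Under $\gamma$, each $\alpha_i$ is independent of $z_i$. By (10), $\mathcal Z_j\ge\bar H-C\epsilon$ with $C$ independent of $j$. If $\epsilon/\delta$ is small enough, (11) gives $\pi_j(B_j)\ge\delta/2$ in every round.

**Termination.** The measures $\pi_j$ and $\gamma$ have a density ratio bounded above and below. By Lemma 2, we can take $L$ large and then $\chi$ close to $\mathbf 1_{B'}$ so that
$$\int\beta_j\chi\,d\gamma\ge\frac\delta4\int\beta_j\,d\gamma .$$
Thus $\int\beta_j\,d\gamma\le(1-\delta/4)^j$. Stop when this is at most $\epsilon$, and set $h=g_j$.

Apply Lemma 2 once more. The $V$-marginal of the unmarked points has density $(1-Q^L\mathbf 1_{B_j})H(h)/\bar H$. By (11), this tends to $(1-\delta)H(h)/\mathcal Z_j$. For large $L$, the law of $h(\zeta^{\rm out})$ is within $2\delta$ in total variation of the law of $h$ under $\pi_j$. Moreover $A=0$ with probability at least $1-\delta$.

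**The coupling.** Given $\zeta\sim\gamma$, set $S=S(z_i)$ with probability $\alpha_i(\zeta)$. With the remaining probability $\beta_j(\zeta)$, draw $S$ afresh from $\nu$. Independence of $\alpha_i$ and $z_i$ gives $S\sim\nu$. By construction,
$$\mathbb E[\varphi(S)\mid\zeta]=h(\zeta),\qquad\mathbb E|\varphi(S)-h(\zeta)|^2\le C\epsilon.$$
As $\epsilon\to0$, the law of $h$ under $\pi_j\propto H(h)\gamma$ therefore tends to that of $\varphi(S')$. Letting $\delta\to0$ completes the proof. ∎

## C Realizing Sweeps by Diffusion Models

**Proposition 4.** *Fix a complete sweep and a coupling $(\zeta,S)$ with $\zeta\sim\gamma$, $S\sim\nu$ and $\mathbb E[\varphi(S)\mid\zeta]=h(\zeta)$. There is a sequence of data distributions with first block $S/N$, where $N\to\infty$, and of $K$-valued functions $\hat f_t$, such that for $f=\varphi(S)$ the following hold uniformly in $0<t\le N^{-1/2}$.*

*(i) $\operatorname{Var}(m_1)\to0$.*

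*(ii) $\mathbb E|\varphi(S)-\hat f_t(x_t)|^2\to\mathbb E|\varphi(S)-h(\zeta)|^2$.*

*(iii) For the flow (1) started at time $1$ from $p_1$,*
$$\Big(\int_{N^{-1/2}}^1\|\nabla m_u(\tilde x_u)\|^2du,\ \ \hat f_t(\tilde x_t)\Big)\to_d\big(A,\ h(\zeta^{\rm out})\big).$$

The proof passes through systems with a separate noise variance in each coordinate. Let $\theta\in\mathbb R^n$ be a function of $\zeta$, and let $y=\theta+\operatorname{diag}(s)^{1/2}Z$. Write $p_s$ for the density of $y$, and $m_s(y)=\mathbb E[\varphi(S)\mid y]$. Along a coordinatewise decreasing path $s$ from $\mathbf 1=(1,\dots,1)$, the flow and its energy are
$$dy_j=-\tfrac12\,\partial_j\log\big(p_sH(m_s)\big)\,ds_j,\qquad \sum_j\int|\partial_jm_s|^2\,|ds_j|.\tag{12}$$
The flow starts from $p_{\mathbf 1}$.

Each system comes with a *readout* $\hat f$, which estimates $\varphi(S)$ from the final state. We track the three quantities in (i)–(iii): the initial variance of $m$, the readout error under the unguided law, and the joint law of energy and readout along the guided fl. Each step below approximates these quantities for the preceding system. A diagonal argument then proves the proposition.

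### Step 1: Independent Directions

Suppose the sweep has $n'$ directions in $\mathbb R^r$. Prepend $e_1,\dots,e_r$. These stages do nothing, because the sweep is complete.

Embed everything in $\mathbb R^{n}$ with $n=r+n'$. Replace the $j$th original direction by the unit vector proportional to $u_j+\epsilon e_{r+j}$. The $n$ directions now form a basis. As $\epsilon\to0$, the three quantities converge by continuity of stages. From now on, $u_1,\dots,u_n$ denotes such a basis.

### Step 2: Removing the Noise One Coordinate at a Time

Write $\zeta=\sum_j\xi_ju_j$. Let $\Gamma=G+I+G^\top$ be the Gram matrix of the basis, with $G$ strictly lower triangular. Then $u_j\cdot\zeta=(\Gamma\xi)_j$. For $\varepsilon>0$, put
$$\theta=(\varepsilon I-G)\xi .$$
This is an invertible linear function $\theta=D\zeta$, and we use the readout $\hat f(y)=h(D^{-1}y)$. Let $s$ follow the *staircase* that lowers $s_1$ from 1 to 0, then $s_2$, and so on.

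**The $j$th leg.** The frozen coordinates $y_{<j}$ determine $\xi_{<j}$, and hence $(G\xi)_j$. Given $(\xi_{<j},y_{>j})$, the variable $\xi_j$ is Gaussian, with some mean $\mu$ and variance $c^2$. Put
$$\omega=\frac{y_j+(G\xi)_j-\varepsilon\mu}{\sqrt{\varepsilon^2c^2+s_j}},\qquad \rho=\frac{\varepsilon c}{\sqrt{\varepsilon^2c^2+s_j}},$$
and let $g(z)=\mathbb E[h(\zeta)\mid\xi_{<j},\ \xi_j=\mu+cz,\ y_{>j}]$. Then $m_s=U_\rho g(\omega)$.

The score term in (12) leaves $\omega$ constant. Also $2\,d\rho/\rho=-ds_j/(\varepsilon^2c^2+s_j)$. So (12) becomes exactly the one-dimensional equation (8) for $\omega$, with the same energy. The parameter $\rho$ runs from $O(\varepsilon)$ to 1, and the leg ends by setting $\xi_j=\mu+c\,\omega$.

The Gaussian vector $(\xi,y_{>j})$ has a nondegenerate covariance that is continuous at $\varepsilon=0$. Hence $\mu$, $c$ and $g$ converge as $\varepsilon\to0$, with uniform bounds on the derivatives of $g$.

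**The limit.** At $\varepsilon=0$ and $s=\mathbf 1$ we have $y=-G\xi+Z$. Define $\xi'$ by $(I+G^\top)\xi'=y$, that is,
$$\xi'_j=-\sum_{i<j}\Gamma_{ji}\xi_i-\sum_{i>j}\Gamma_{ji}\xi'_i+Z_j .$$
This is a Gibbs sampler for $\gamma$ that resamples along $u_n,u_{n-1},\dots,u_1$. The vectors $y_{>j}$ and $\xi'_{>j}$ determine each other. By stationarity, the point with coefficients $(\xi_{\le j},\xi'_{>j})$ has law $\gamma$. By reversibility of each update, the conditional mean of $h(\zeta)$ given this point is $U_0^{u_{j+1}}\cdots U_0^{u_n}h=g_j$.

Consequently $c=1$ and $\mu=-(G\xi)_j-(G^\top\xi')_j$ in the limit, and $g$ is the restriction of $g_j$ to a line in direction $u_j$.

Now identify the state before leg $j$ with the point having coefficients $(\xi_{<j},\xi'_{\ge j})$. The starting value of $\omega$ is
$$y_j+(G\xi)_j=\xi_j'+(G^\top\xi')_j+(G\xi)_j,$$
which is the inner product of this point with $u_j$. Setting $\xi_j=\mu+\omega$ moves the point along $u_j$ until that inner product equals the final $\omega$. The limiting leg is therefore the stage $(g_j,u_j)$.

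The initial point $\sum_j\xi_j'u_j$ has law $\gamma$, and the initial posterior mean tends to $g_0$. All three quantities converge as $\varepsilon\to0$.

### Step 3: Exponential Schedules and a Bounded Latent Variable

Fix $\varepsilon$ and replace the staircase by
$$s_j(t)=e^{-\lambda_j(1-t)},\qquad\lambda_j=\Lambda^{n+1-j},$$
with $t$ decreasing from 1 to 0.

Since $\theta$ is a nondegenerate Gaussian and $h$ is tame, the fields in (12) are continuous in $s\in[0,1]^n$ and uniformly Lipschitz in $y$. The energy integrands are bounded and continuous.

Parametrize each path by $n-\sum_js_j$, and extend it constantly to $[0,n]$. These paths are 1-Lipschitz. Because $s_j=s_{j+1}^{\Lambda}$, they converge uniformly to the staircase as $\Lambda\to\infty$, so their derivatives converge weakly. For a fixed starting point, the solutions are precompact by the Arzelà–Ascoli theorem. Every limit solves the staircase equation, whose solution is unique. Endpoints and energies therefore converge. The readout error converges because $s(0)\to0$, and the initial variance is unchanged.

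Now fix $\Lambda$, so that all variances are bounded below. Replace $\theta$ by its projection onto a large ball, leaving $S$ and the readout unchanged. As the radius grows, the joint law of $(\theta,S)$ converges in total variation. The fields in (12) and their derivatives converge locally uniformly. The three quantities again converge, so we may assume that $\theta$ is bounded.

Put $a_j=s_j^{-1/2}$ and $Y_j=a_jy_j$. The log-likelihood of $(\theta,S)$ is, up to a term not depending on them,
$$\ell^\infty=\sum_j\big(a_j\theta_jY_j-\tfrac12a_j^2\theta_j^2\big).$$
Write $\langle\cdot\rangle$ for posterior expectation, and let
$$\Omega=1+\nabla\log H(m)\cdot(\varphi(S)-m),$$
which is bounded. By Tweedie's formula, (12) becomes
$$\dot Y_j=-\tfrac12\lambda_ja_j\langle\Omega\,\theta_j\rangle,\qquad\text{energy rate}=\sum_j\lambda_ja_j^2\,|\operatorname{Cov}(\varphi(S),\theta_j)|^2,\tag{13}$$
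with the covariance taken under the posterior. Both right-hand sides are bounded and Lipschitz in $Y$.

### Step 4: Isotropic Noise

Let $v=N^4$ and $\psi_j(x)=\sqrt2\sin(\sqrt{\lambda_j}\,x)$. The data vector consists of the block $X_0=S/N$ and scalars $X_{ji}$, for $j\le n$ and $i\le N$. Given $(\theta,S)$, the scalars are independent with densities
$$\mathcal N(x;0,v)\,\big(1+N^{-1/2}a_j(0)\,\theta_j\,\psi_j(x)\big).$$
These are positive for large $N$, and integrate to one because $\psi_j$ is odd. In this step, implicit constants may depend on everything except $N$ and $t\in(0,1]$.

**The posterior.** Put $\kappa=v/(v+t)$. Adding noise of variance $t$ turns the density into
$$\mathcal N(x;0,v+t)\,\big(1+N^{-1/2}a_j(\kappa t)\,\theta_j\,\psi_j(\kappa x)\big).$$
For a state with first block $x_0$ and remaining coordinates $x_{ji}$, define $z_{ji}=\kappa x_{ji}$ and
$$Y_j=N^{-1/2}\sum_i\psi_j(z_{ji}),\qquad \hat f_t(x)=\hat f\big((Y_j/a_j(t))_j\big).$$
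The log-likelihood of $(\theta,S)$ relative to the centered Gaussian factors is
$$\ell=\frac{S\cdot x_0}{Nt}-\frac{|S|^2}{2N^2t}+\sum_{j,i}\log\big(1+N^{-1/2}a_j(\kappa t)\theta_j\psi_j(z_{ji})\big).\tag{14}$$

Under the wide Gaussian factor, $\psi_j$, $\psi_j^2$ and $\psi_j'^2$ have means $0$, $1+o(1)$ and $\lambda_j+o(1)$. Under the unguided law and given $(\theta,S)$, the central limit theorem shows that $Y$ is asymptotically $\mathcal N((a_j(t)\theta_j)_j,I)$, uniformly in $t$. This proves convergence of the readout error.

At time 1, the following also hold with probability tending to one:
$$|x_0|\le\log N,\quad\max_{j,i}|z_{ji}|\le N^3,\quad \frac1N\sum_i\psi_j(z_{ji})^2=1+o(1),\quad\frac1N\sum_i\psi_j'(z_{ji})^2=\lambda_j+o(1).\tag{15}$$

**The flow.** The gradient of $\log(p_tH(m_t))$ is the score of the Gaussian factors plus $\langle\Omega\nabla\ell\rangle$. Started on the event (15), the flow (1) therefore satisfies
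$$\dot z_{ji}=-\tfrac12N^{-1/2}a_j\langle\Omega\theta_j\rangle\psi_j'(z_{ji})+O(1/N),\qquad \dot x_0=\frac{x_0}{2t}+O\Big(\frac1{Nt}\Big).$$
The Gaussian drift $-z_{ji}/(2(v+t))$ is included in the $O(1/N)$ term.

Each $z_{ji}$ moves by $O(N^{-1/2})$, so the two empirical averages in (15) keep their limits at all times. Summing over $i$ gives
$$\dot Y_j=-\tfrac12\lambda_ja_j\langle\Omega\theta_j\rangle+o(1)\quad\text{uniformly on }(0,1].$$

For $t\ge N^{-1/2}$ we have $|x_0|=O(\log N)$. Expanding the logarithm in (14) then gives $\ell=\ell^\infty+o(1)$, uniformly in $(\theta,S)$ and in such $t$. The posterior expectations agree with those in (13) up to $o(1)$. At time 1, this proves convergence of the initial variance.

On the remaining interval, of length $N^{-1/2}$, the velocity $\dot Y$ is bounded. By Grönwall's inequality, $Y$ stays within $o(1)$ of the solution of (13) with the same starting value, uniformly on $(0,1]$.

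**The energy.** We have $\nabla m_t=\operatorname{Cov}(\varphi(S),\nabla\ell)$. For $t\ge N^{-1/2}$, this gives
$$\|\nabla m_t\|^2=\sum_j\lambda_ja_j^2|\operatorname{Cov}(\varphi(S),\theta_j)|^2+o(1)+O\big((Nt)^{-2}\big).$$
The energy and readout thus converge jointly to those of (13). This completes the proof of Proposition 4. ∎

## D Proofs of the Main Results

**Proof of Theorem 2.** Append $S$ to the features, with $H$ ignoring the new entries. This does not change the flow.

Combine Propositions 3 and 4 along a diagonal sequence. We obtain distributions for which $\operatorname{Var}(m_1)$ and the readout error tend to zero. For the flow started from $p_1$, the energy on $[t_1,1]$ tends to zero in probability, where $t_1=N^{-1/2}$. The readout tends in law to $\varphi(S')$.

Run (1) from any $T\ge1$ to any $t_0\le N^{-3}$. We treat three time intervals.

*From $T$ to 1.* By (7) and $\operatorname{Var}(m_T)\le\operatorname{Var}(m_1)$,
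$$\int\big|p_1H(m_1)-\bar Hq_1\big|=\mathbb E|W_1-\bar H|\le C\sqrt{\operatorname{Var}(m_1)}\to0 .$$
Since also $\mathbb E|H(m_1(x_1))-\bar H|\to0$, the total variation distance between $q_1$ and $p_1$ tends to zero. The statements about energy and readout therefore hold for the actual flow.

*From 1 to $t_1$.* The energy vanishes, so (3) gives $W_{t_1}/W_1\to1$ in probability.

*From $t_1$ to $t_0$.* By (7) and optimality of the posterior mean,
$$\mathbb E|W_{t_0}-W_{t_1}|\le C\,\mathbb E|\varphi(S)-m_{t_1}(x_{t_1})|^2\le C\,\mathbb E|\varphi(S)-\hat f_{t_1}(x_{t_1})|^2\to0 .$$

Together these show that $W_{t_0}\to\bar H$ in probability. For every Borel set $E$,
$$q_{t_0}(E)\le\mathbb P(W_{t_0}<\bar H/2)+\frac{2\max H}{\bar H}\,p_{t_0}(E).$$
So any quantity that vanishes in probability under $p_{t_0}$ also does so under $q_{t_0}$.

Two such quantities are $m_{t_0}-\hat f_{t_0}$ and the difference between $Nx_0$ and the $S$-entries of $\hat f_{t_0}$. For the second, note that under $p_{t_0}$ the first block satisfies $Nx_0=S+N\sqrt{t_0}\,Z$, with $N\sqrt{t_0}\to0$. Hence under $q_{t_0}$,
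$$(Nx_0,\ m_{t_0})\to_d(S',\varphi(S')).$$
Now use $w=W_{t_0}/H(m_{t_0})$. Finally, multiply the data by $N$ and all times by $N^2$. This preserves the weights and makes the first block equal to $S$. ∎

**Proof of Theorem 1.** Suppose $H$ is concave. The derivatives of $m_t$ are parallel to the affine hull of $K$, so $R\le0$, and (4) gives statement 2. Statement 3 follows from $\mathrm{KL}(p_{t_0}\|q_{t_0})=\mathbb E[w\log w]$.

Suppose $\mathbb E[w\log w]\le D_0$ in all models. For $b>1$ we have $\mathbb E[w\mathbf 1_{w>b}]\le(D_0+1)/\log b$. Truncating the weights at $b$ gives
$$\mathbb E\big|\hat p_M(E)-p_{t_0}(E)\big|\le\sqrt{b/M}+\frac{2(D_0+1)}{\log b}.\tag{16}$$
This proves statement 4.

Finally, suppose $H$ is not concave. Being continuous, it violates midpoint concavity at two points of $K$. Let $\nu$ be uniform on these points and let $\varphi$ be the identity. Then $c=\bar H/\mathcal Z<1$.

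Apply Theorem 2 with $E=\mathbb R^{d_i}$. For every fixed $M$, the estimator converges in law to a nonnegative variable with mean $c$. The portmanteau theorem and Markov's inequality give
$$\limsup_i\,\mathbb P\big(\hat p_M(E)\ge1-\epsilon\big)\le\frac{c}{1-\epsilon}.$$
For small $\epsilon$, chosen independently of $M$, this is less than $1-\epsilon$. So statement 4 fails on these models, and with it statements 2 and 3. ∎

**Proof of Proposition 2.** The unguided SDE has marginals $p_t$, and both drifts are smooth with linear growth. Girsanov's theorem gives
$$\mathrm{KL}(\mathbf P\|\mathbf Q)=\frac{(1+\eta)^2}{8\eta}\int_{t_0}^T\mathbb E\big|\nabla_x\log H(m_t(x_t))\big|^2dt .$$
The chain rule and (6) give the stated bound. Inequality (16), applied to the path weights, gives uniform consistency. ∎

## E Limitations

**Dimension.** The distributions in Theorem 2 come from nested limits, and we have no effective bound on their dimension. They rule out a distribution-free guarantee. They do not show that this mechanism caused the miscalibration in the FitzHugh–Nagumo experiment of Finzi et al. (2023), or that it occurs for a given physical system.

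**Scope.** We assume exact scores and exact initialization. Formula (3) uses the heat equation, which a learned network satisfies only approximately. The rule is smooth, positive and independent of time. Hard indicators and explicitly time-dependent guidance weights are not covered.

**Efficiency.** Uniform consistency concerns additive error. A concave rule gives small relative error when its initial value is close to the event probability, and a two-moment bound can be loose far into the tail. The constant in Proposition 2 can also be large for sharp rules.
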